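# On the Learnability of Polynomial Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial generative model applies an unknown polynomial map to a hidden Gaussian seed. Chen, Li, Li and Zhang asked when the map can be learned efficiently from its outputs. They gave smoothed guarantees for quadratic maps and for odd-degree maps of constant tensor rank, which left the general case open even in degree three. We give a polynomial-time algorithm for every constant degree $\omega$ and every tensor rank. It requires only that the outputs span the polynomials of that degree, as they do for smoothed maps with $O(r^\omega)$ outputs and seed dimension $r$. The algorithm reads four moments and minimizes a predictive loss over linear flows of the data. A Hermite spectral separation, whose margin is always positive, shows that the minimizers are the flows induced by affine motions of the seed. These flows determine the map up to a rotation. The algorithm tolerates Gaussian noise, and without noise its sample complexity does not depend on the conditioning of the map. For generic maps and noiseless data we also go below the spanning threshold: any constant fraction of $r^\omega$ outputs suffices for polynomial time, and $r^{1+\theta}$ outputs suffice for subexponential time.

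## 1 Introduction

Many generative models, including variational autoencoders and adversarial networks, describe data as a nonlinear image of a low-dimensional Gaussian seed. The seed is never observed, so fitting the generator is not a regression problem. Few classes of nonlinear generators are known to be efficiently learnable.

Polynomial maps are the basic test case, and they include networks with polynomial activations. Chen et al. (2023) posed the problem of learning them efficiently. They showed that worst-case parameter recovery can require exponentially many samples, and therefore studied randomly perturbed, or smoothed, generators. Above degree two, their algorithm requires an odd degree and a constant tensor rank for each output. To our knowledge, no polynomial-time algorithm was known for general smoothed cubics, or for any even degree above two.

A separate line of theory recovers Gaussian latents from temporal data. Klindt et al. (2026) and Zhang et al. (2026) expand a candidate representation in Hermite orders. If first-order components are strictly more predictable than all higher-order ones, a predictive loss has only linear minimizers. The recovery error is then at most the excess loss divided by a spectral margin. This argument handles arbitrary nonlinearities, but it needs pairs of consecutive observations and a global minimizer over encoders. The generative problem supplies only independent samples and asks for an efficient algorithm.

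We also prove a spectral separation, but exchange what is known and what is sought. We fix the representation to be the whitened data and search for the dynamics. A candidate is a linear flow, and its loss measures how far it moves second-order features out of their observed span. This loss is a quadratic form, so it can be minimized by an eigendecomposition. Candidate flows have a Hermite decomposition, and every order above the first pays a definite penalty.

The paper makes three contributions.

- We prove the spectral separation with an explicit margin. It follows that four moments identify every generator with spanning outputs, up to a rotation of the seed (Theorem 1).
- We obtain a noise-tolerant, polynomial-time learner for smoothed generators of every constant degree and rank, homogeneous or not (Theorem 2 and Corollary 1). A variant recovers a seed of unknown law up to an affine map (Corollary 2).
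- We prove that products of a small number of generic outputs span all polynomials of the corresponding degree. This gives a tradeoff between running time and the number of outputs (Theorem 3).

The polynomial-time guarantees compare as follows.

| Result | Constant degree $\omega$ | Rank of each output | Outputs |
|---|---|---|---|
| Chen et al. (2023) | 2, homogeneous | any | $\tilde\Omega(r^2)$ |
| Chen et al. (2023) | odd, homogeneous | constant $\ell$ | $r^{\Omega(\omega\ell)}$ |
| Corollary 1 | any | any | $(1+o(1))\,r^\omega/\omega!$ |
| Corollary 3 (noiseless) | any $\omega\ge2$ | generic | $\theta r^\omega$ for any fixed $\theta>0$ |

## 2 Related Work

**Learning images of Gaussians.** The closest work is Chen et al. (2023), whose algorithms use sum-of-squares relaxations and moments of order at most three. For higher degrees, low tensor rank is the constraint that lets them resolve an unknown rotation of tensor space. Chen, Li and Li (2022) give statistical-query hardness for worst-case ReLU generators. We resolve the rotation with fourth moments, which record the quadratic relations among the outputs, so no rank constraint is needed.

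**Latent prediction and spectral separation.** Klindt et al. (2026) prove linear identifiability for isotropic Gaussian dynamics. Zhang et al. (2026) treat controlled, anisotropic dynamics under the condition $\lambda_{\min}>\lambda_{\max}^2$ on the predictable covariance. Following them, we seek an explicit spectral margin, and our bound resembles theirs: we write the loss as total minus predictable energy, bound the higher Hermite orders, and divide by the margin. We work with operators, and our margin needs no assumption.

**Polynomial decoders and symmetry methods.** Ahuja et al. (2023) show that exact autoencoding with a full-rank polynomial decoder identifies latents up to an affine map. They do not give an efficient way to find such an autoencoder. Recovering coordinates from a Lie algebra of symmetries is an established idea in exact computation (de Graaf et al., 2006; Kayal, 2012). Cahill et al. (2023) estimate such algebras from data, and González-Sanz et al. (2025) estimate vanishing polynomials from debiased moments. Our addition is a gap bound in every dimension and degree, and the learning guarantee that follows. The eigenvalues in Lemma 1 are classical (Berezin, 1975).

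**Products of forms.** Theorem 3 has the same shape as the tradeoff of Hsieh and Kothari (2022) for refuting random polynomial systems. Our construction uses products of several binary forms. For a single binary form, Raicu et al. (2026) obtain sharper results. Our proof uses two known facts about Dunkl operators, both reproved below. They preserve certain vanishing ideals (Etingof and Stoica, 2009), and they satisfy an Euler identity (Dunkl et al., 1994).

## 3 Method

### 3.1 Problem Formulation

**Generator and data.** Let $z\in\mathbb R^r$ be the seed. In the *homogeneous* case, the outputs are forms of degree $\omega$, and we put $u=z$ and $n=r$. In the *inhomogeneous* case, they have degree at most $\omega$, and we put $u=(1,z)$ and $n=r+1$. We assume that $n\ge2$ and that the case, $r$ and $\omega$ are known.

Let $H_m$ be the space of symmetric tensors in $(\mathbb R^n)^{\otimes m}$, with the Euclidean norm. Write
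$$N_m=\dim H_m=\binom{n+m-1}{m},\qquad N=N_\omega,\qquad B=(n+\omega)^\omega .$$
A generator with $d$ outputs is a linear map $W:H_\omega\to\mathbb R^d$. Its rows are the coefficient tensors of the outputs.

**Assumption 1 (Gaussian seed and noise).** The samples are independent copies of $x=\bar x+\xi$, where $\bar x=Wu^{\otimes\omega}$ and $z\sim\mathcal N(0,I_r)$. The noise $\xi\sim\mathcal N(0,\Sigma)$ is independent of $z$. Its covariance is known and may be zero.

**Assumption 2 (Spanning outputs).** The map $W$ has rank $N$.

Let $\mathcal G$ be the group $O(r)$ acting on $u$. In the inhomogeneous case it fixes the first coordinate. For $Q\in\mathcal G$, let $Q_\omega$ be the restriction of $Q^{\otimes\omega}$ to $H_\omega$. The generators $W$ and $WQ_\omega$ give the same distribution, so the goal is to find $\widehat W$ with
$$\|\widehat W-WQ_\omega\|\le\varepsilon\|W\|\quad\text{for some }Q\in\mathcal G. \tag{1}$$
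Coupling the seeds shows that (1) gives 2-Wasserstein error at most $B^{O(1)}\varepsilon\|W\|$.

Unmarked matrix norms are operator norms, distances between matrices are Frobenius distances, and $C$ denotes an absolute constant. Running times count real arithmetic operations, with eigenvalue and singular value decompositions treated as polynomial-time primitives.

**Learner.** Choose $P\in\mathbb R^{N\times d}$ such that $\phi=P\bar x$ satisfies $\mathbb E\phi\phi^\top=I$. Then $\phi=Lu^{\otimes\omega}$ with $L=PW$. Put $\Gamma_m=\mathbb E[u^{\otimes m}(u^{\otimes m})^\top]$, which is positive definite on $H_m$. Since $L\Gamma_\omega L^\top=I$,
$$L=U\Gamma_\omega^{-1/2}\ \text{ with }U\text{ orthogonal},\qquad W=RL\ \text{ with }R=\mathbb E[\bar x\bar x^\top]P^\top. \tag{2}$$
It remains to find $L$. Its condition number $\kappa$ does not depend on $W$.

A matrix $X\in\mathbb R^{N\times N}$ defines a candidate flow $\dot\phi=X\phi$. This flow moves $\phi\otimes\phi$ by the operator $Z_X=X\otimes I+I\otimes X$. Let $\Pi$ be the orthogonal projector onto the range of
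$$M=\mathbb E[(\phi\otimes\phi)(\phi\otimes\phi)^\top].$$
We ask how well the motion is predicted by a linear map that stays in this range:
$$\mathcal L(X)=\min_F\|Z_X\Pi-\Pi F\|_F^2=\|Z_X\Pi\|_F^2-\|\Pi Z_X\Pi\|_F^2. \tag{3}$$
The two terms on the right are the total energy and the predictable energy.

### 3.2 Identifiability of Polynomial Generators

**Latent linear flows.** For $A\in\mathbb R^{n\times n}$, define $\rho(A)$ on $H_\omega$ by
$$\rho(A)u^{\otimes\omega}=\tfrac{d}{dt}(u+tAu)^{\otimes\omega}\big|_{t=0}.$$
The latent flow $\dot u=Au$ appears in the data as $X_A=L\rho(A)L^{-1}$. Let $\mathfrak g$ be the space of all $X_A$.

**Identification margin.** Operators on $H_\omega$ split into Hermite orders $j=0,\dots,\omega$, and orders zero and one consist of the operators $\rho(A)$. Up to a common factor, the predictable energy of order $j$ is at most $\lambda^j$, with equality for $j\le1$. The value of $\lambda$ and the resulting margin are
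$$\lambda=\frac{n+2\omega}{2(n+\omega)},\qquad \gamma=4(1-\lambda)^2=\Big(\frac n{n+\omega}\Big)^2 .$$

**Reconstruction.** Write $\tau(X,Y)=\operatorname{tr}(XY)$. The constants $\nu=(\mathbb Eu_1^{2\omega})^{1/2}$ and $s=\|\Gamma_\omega^{-1/2}\rho(e_2e_1^\top)\Gamma_\omega^{1/2}\|_F$ do not depend on $W$. Orthogonality of matrices refers to the Frobenius product.

1. *Flows.* Compute the null space of $\mathcal L$, which Theorem 1 identifies with $\mathfrak g$.
2. *Anchor.* In the inhomogeneous case, set $c=\mathbb E\phi$. In the homogeneous case, let $\mathfrak p$ be the sum of the positive eigenspaces of $\tau$ on $\mathfrak g$. Project a standard Gaussian matrix onto $\mathfrak p$, and let $c$ be a left eigenvector for its largest eigenvalue, with $\|c\|=\nu$. For even $\omega$, choose the sign so that $c^\top\mathbb E\phi>0$.
3. *Translations.* Let $\mathfrak a=\{X\in\mathfrak g:X^\top c=0\}$ and $\mathfrak t=\{X\in\mathfrak a:\tau(X,Y)=0\text{ for all }Y\in\mathfrak a\}$. Choose an orthogonal basis $T_2,\dots,T_n$ of $\mathfrak t$ with $\|T_i\|_F=s$.
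4. *Base point.* Let $\mathfrak l$ be the orthogonal complement of $\mathfrak t$ in $\mathfrak a$. Find $p$ such that $c^\top p=1$ and $Xp=0$ for all $X\in\mathfrak l$.
5. *Generator.* Return $\widehat W=R\widetilde L$, where $\widetilde L$ is defined by matching coefficients in
$$\widetilde L\,y^{\otimes\omega}=\sum_{j=0}^{\omega}\frac{y_1^{\omega-j}}{j!}\Big(\sum_{i=2}^ny_iT_i\Big)^jp. \tag{4}$$

**Theorem 1 (Identifiability from four moments).** Under Assumptions 1 and 2, the loss vanishes on $\mathfrak g$, and every $X$ satisfies
$$\operatorname{dist}(X,\mathfrak g)^2\le\kappa^6\,\mathcal L(X)/\gamma. \tag{5}$$
Given exact moments, the reconstruction almost surely returns $WQ_\omega$ for some $Q\in\mathcal G$. In particular, the moments of order at most four determine $W$ up to $\mathcal G$.

The link to latent prediction is most direct in the inhomogeneous case. There the $T_i$ differentiate $\phi$ along orthonormal latent directions, so $-\sum_iT_iT_i^\top$ is the Ornstein–Uhlenbeck generator on polynomials of degree at most $\omega$. The algorithm thus builds from independent samples the transition operator that a temporal learner would estimate from pairs.

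**Proof sketch.** Associate to each operator a polynomial on the complex sphere and expand it in complex Hermite orders. In the coordinates $L=I$, both energies in (3) are diagonal in this expansion. They agree in orders zero and one, and differ by at least $\gamma$ in every higher order. Step 2 finds a function $c^\top\phi=\langle e,u\rangle^\omega$. Steps 3 and 4 find the translations orthogonal to $e$ and the image of $e$. Formula (4) is the Taylor expansion at that point. Appendix A gives the proof.

### 3.3 Approximate Identifiability

With estimated moments, we replace each null space by the bottom singular subspace of the same known dimension.

**Theorem 2 (Efficient learning).** Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.

(a) If $\Sigma=0$, the algorithm uses $(B/\delta)^C\varepsilon^{-2}$ samples and time $d\,(B/(\delta\varepsilon))^C$, and returns
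$$\widehat W=W(Q_\omega+E)\quad\text{with }Q\in\mathcal G,\ \|E\|\le\varepsilon. \tag{6}$$

(b) If $\|W\|$, $1/\sigma_{\min}(W)$ and $\|\Sigma\|$ are at most $\Lambda$, the algorithm achieves (1) with $(Bd\Lambda/\delta)^C\varepsilon^{-2}$ samples, in time polynomial in this number.

For constant $\omega$, the parameter $B$ is polynomial in $r$. Guarantee (6) recovers every output polynomial to relative error $\varepsilon$, however ill-conditioned $W$ is.

**Proof sketch.** Whitening removes $W$ from the problem. The reconstruction then has a bounded number of stages, each with a spectral gap of at least $(\delta/B)^C$. Inequality (5) supplies the main gap, and the others follow from direct calculation. Appendix B gives the proof.

We consider the two kinds of smoothing used by Chen et al. (2023), at a scale $\sigma\in(0,1]$. *Entrywise smoothing* adds to each row an independent Gaussian tensor whose covariance on $H_\omega$ is at least $\sigma^2I$. *Componentwise smoothing* takes row $a$ to be $\sum_{t=1}^{\ell}(v_{at}+\sigma g_{at})^{\otimes\omega}$, with arbitrary $\ell\ge1$, fixed vectors $v_{at}$ and independent standard Gaussian vectors $g_{at}$.

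**Corollary 1 (Smoothed generators).** In either model with $d\ge N$, Assumption 2 holds almost surely. With probability at least $1-\delta$,
$$\sigma_{\min}(W)\ge N^{-1/2}\big(\sigma\delta/(C\omega N)\big)^{\omega}.$$
Hence smoothed generators of every constant degree are learnable in time polynomial in $d$, $\|W\|$, $\|\Sigma\|$, $1/\sigma$, $1/\varepsilon$ and $1/\delta$.

The margin does not use the law of the seed. This gives an efficient form of affine identification for polynomial decoders.

**Corollary 2 (Unknown seed law).** Consider noiseless inhomogeneous data under Assumption 2. Let $z$ have any unknown law with $\Gamma_\omega,\Gamma_{2\omega}\succeq\Lambda^{-1}I$ and $\mathbb E\|u\|^{8\omega}\le\Lambda$. In time $d\,(B\Lambda/(\delta\varepsilon))^C$, one can find with probability at least $1-\delta$ a linear encoder $h$ such that $\mathbb E\|h(x)-z'\|^2\le\varepsilon^2$. Here $z'$ is an invertible affine image of $z$ with mean zero and identity covariance.

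### 3.4 Learning with Fewer Outputs

Assumption 2 fails when $d<N$. However, the $k$-fold products of the outputs form a new generator of degree $k\omega$, and that generator may satisfy it.

**Theorem 3 (Tradeoff between time and outputs).** Let $1\le b\le n$ be an integer, and suppose
$$d\ge d_b:=\big(\omega(b-1)+1\big)\binom{\lceil n/b\rceil+\omega-1}{\omega}.$$
Let Assumption 1 hold with $\Sigma=0$. For every $W$ outside a proper algebraic subset, and so almost surely under entrywise smoothing, one can achieve (6) with probability at least $1-\delta$ in time
$$d\,(n+b\omega)^{Cb\omega}(\delta\varepsilon)^{-C}.$$

**Proof sketch.** It suffices to exhibit $d_b$ forms whose products of length $2b-1$ span. Arrange the variables as coefficients of polynomials $u_a(t)$ of degree below $b$, and take the coefficients of all $\omega$-fold products of these polynomials. A missing direction would give a polynomial of small individual degrees that vanishes whenever its arguments coincide in groups of size $\omega$. An inversion symmetry bounds the least total degree of such a polynomial from above. Dunkl operators give a contradictory lower bound. Appendix C gives the proof.

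**Corollary 3 (Output scaling).** Fix $\omega\ge2$ and $\theta>0$, and let $r$ be large. Generic noiseless generators with $d\ge\theta r^\omega$ are learnable in polynomial time. If $\theta<\omega-1$, those with $d\ge r^{1+\theta}$ are learnable in time $d\exp\big(\tilde O(r^{1-\theta/(\omega-1)})\big)(\delta\varepsilon)^{-C}$.

## 4 Worked Examples

We report no numerical experiments. The following exact calculations illustrate the results.

**The spectral gap.** Let $n=\omega=2$, and use the coordinates $v=(u_1^2,\sqrt2u_1u_2,u_2^2)$. The only quadratic relation is $v^\top Jv=2v_1v_3-v_2^2=0$. In these coordinates the loss is $\frac13\operatorname{dist}(X^\top J+JX,\mathbb RJ)^2$. The latent flow $X=\operatorname{diag}(2,1,0)$ has loss zero. The second-order operator $X=e_1e_3^\top$ has loss $4/3$. Formula (8) below gives the same value, $\frac{20}{3}\big(\frac{11}{20}-\frac7{20}\big)$.

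**The number of outputs.** Homogeneous cubics in $60$ variables need $37{,}820$ outputs to span. For $b=2,3,6,60$, Theorem 3 lowers the requirement to $19{,}840$, $10{,}780$, $3{,}520$ and $178$ outputs, at a rapidly growing cost in time.

## 5 Conclusion

Smoothed polynomial transformations of a Gaussian with $O(r^\omega)$ outputs are learnable in polynomial time for every constant degree, with no restriction on rank, parity or homogeneity. The proof applies Hermite spectral separation to candidate dynamics, which reduces the recovery problem to eigenvalue computations. We have not optimized the exponents, and we assume that the noise covariance is known. Theorem 3 needs noiseless samples, because we do not prove polynomial conditioning for products of outputs. We also do not determine the smallest number of outputs that permits polynomial time.

## A Proof of Theorem 1

In the two lemmas below we complexify $H_m$. The *symbol* of an operator $Y$ on $H_m$ is $f_Y(\zeta)=(\zeta^{\otimes m})^*Y\zeta^{\otimes m}$, for $\zeta\in\mathbb C^n$. Put $q=\|\zeta\|^2$ and $\Delta=\sum_i\partial_{\zeta_i}\partial_{\bar\zeta_i}$. Let $\mathbb E_S$ denote the average over the complex unit sphere, and let $(a)_j=a(a+1)\cdots(a+j-1)$.

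**Lemma 1 (Hermite decomposition of an operator).** Every $Y$ has a unique decomposition $Y=\sum_{j=0}^mY_j$ with $f_{Y_j}=q^{m-j}p_j$, where $p_j$ has bidegree $(j,j)$ and $\Delta p_j=0$. The $Y_j$ are Frobenius-orthogonal, the $p_j$ are orthogonal on the sphere, and
$$N_m\,\mathbb E_S|p_j|^2=\beta_j^{(m)}\|Y_j\|_F^2,\qquad \beta_j^{(m)}=\prod_{i=0}^{j-1}\frac{m-i}{m+n+i}. \tag{7}$$

*Proof.* Give polynomials the Fischer inner product, in which the monomials $\bar\zeta^\alpha\zeta^{\alpha'}$ are orthogonal with squared norms $\alpha!\,\alpha'!$. In an orthonormal basis, $\zeta^{\otimes m}$ has coordinates $\sqrt{m!/\alpha!}\,\zeta^\alpha$. So $Y\mapsto f_Y/m!$ is an isometry onto the polynomials of bidegree $(m,m)$.

Multiplication by $q$ is adjoint to $\Delta$. Repeatedly splitting off $\ker\Delta$ gives the decomposition. Direct differentiation gives
$$\Delta(q^tp_j)=t(t+n+2j-1)\,q^{t-1}p_j .$$
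Hence the summands are orthogonal, and
$$m!^2\,\|Y_j\|_F^2=(m-j)!\,(n+2j)_{m-j}\,\|p_j\|_{\rm Fischer}^2 .$$

The map $e^{-\Delta}$ sends monomials to complex Hermite polynomials. It is an isometry from the Fischer product to $L^2$ of the standard complex Gaussian, and it fixes each $p_j$. Integrating out the radius shows that the $p_j$ are orthogonal on the sphere and that $\|p_j\|_{\rm Fischer}^2=(n)_{2j}\,\mathbb E_S|p_j|^2$. Substituting this and $N_m=(n)_m/m!$ gives (7). ∎

Let $\Pi_0$ project $H_\omega\otimes H_\omega$ onto $H_{2\omega}$. Put $\mathcal L_0(Y)=\|(I-\Pi_0)Z_Y\Pi_0\|_F^2$ and $\mathfrak g_0=\{\rho(A):A\in\mathbb R^{n\times n}\}$.

**Lemma 2 (Predictable-energy gap).** The form $\mathcal L_0$ vanishes on $\mathfrak g_0$, and $\mathcal L_0(Y)\ge\gamma\operatorname{dist}(Y,\mathfrak g_0)^2$ for every real $Y$.

*Proof.* Put $v=\zeta^{\otimes\omega}$ and $\beta_j=\beta_j^{(\omega)}$. Symmetric powers are irreducible under the unitary group, so Schur's lemma gives
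$$N\,\mathbb E_S\,vv^*=I,\qquad N_{2\omega}\,\mathbb E_S\,(v\otimes v)(v\otimes v)^*=\Pi_0 .$$
By (7), the total energy is
$$\|Z_Y\Pi_0\|_F^2=2N_{2\omega}\,\mathbb E_S\big[\|Yv\|^2+|f_Y|^2\big]=\frac{2N_{2\omega}}N\sum_j(1+\beta_j)\|Y_j\|_F^2 .$$
The operator $\Pi_0Z_Y\Pi_0$ on $H_{2\omega}$ has symbol $2q^\omega f_Y$. Applying (7) with $m=2\omega$ and then with $m=\omega$ gives the predictable energy
$$\|\Pi_0Z_Y\Pi_0\|_F^2=\frac{4N_{2\omega}}N\sum_j\lambda_j\|Y_j\|_F^2,\qquad\lambda_j=\beta_j/\beta_j^{(2\omega)} .$$
Therefore
$$\mathcal L_0(Y)=\frac{4N_{2\omega}}N\sum_j\Big(\frac{1+\beta_j}2-\lambda_j\Big)\|Y_j\|_F^2. \tag{8}$$

Let $a_i=(\omega-i)/(\omega+n+i)$, so that $\beta_j=\prod_{i<j}a_i$. The $i$-th factor of $\lambda_j$ satisfies
$$a_i\,\frac{2\omega+n+i}{2\omega-i}\le\frac{1+a_i}2\le\frac{1+a_0}2=\lambda .$$
After clearing denominators, the first inequality reads $i(2\omega-2i)\le i(2\omega+n)$. It is an equality at $i=0$, so the coefficients in (8) vanish for $j=0,1$.

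For $j\ge2$, use the identity
$$\frac{1+aa'}2-\frac{1+a}2\cdot\frac{1+a'}2=\frac{(1-a)(1-a')}4 .$$
Take $a'=\prod_{1\le i<j}a_i\le a_0$. Repeated use of the identity gives $\lambda_j\le\frac{1+a_0}2\cdot\frac{1+a'}2$. One more use gives
$$\frac{1+\beta_j}2-\lambda_j\ge\frac{(1-a_0)^2}4=\frac\gamma4 .$$
Since $N_{2\omega}\ge N$, we obtain $\mathcal L_0(Y)\ge\gamma\sum_{j\ge2}\|Y_j\|_F^2$.

Finally, $\rho(A)$ has symbol $\omega q^{\omega-1}\zeta^*A\zeta$. So orders zero and one form the complexification of $\mathfrak g_0$. For real $Y$, the last sum is therefore $\operatorname{dist}(Y,\mathfrak g_0)^2$. ∎

**Proof of Theorem 1.**

*The loss.* Put $L_2=L\otimes L$ and $Y=L^{-1}XL$. The range of $\Pi$ is $L_2H_{2\omega}$. Hence $\Pi L_2\Pi_0=L_2\Pi_0$ and $(I-\Pi_0)L_2^{-1}\Pi=0$, which give
$$(I-\Pi_0)Z_Y\Pi_0=(I-\Pi_0)L_2^{-1}\big[(I-\Pi)Z_X\Pi\big]L_2\Pi_0 .$$
Thus $\mathcal L_0(Y)\le\kappa^4\mathcal L(X)$. By symmetry, $\mathcal L(X)\le\kappa^4\mathcal L_0(Y)$. Also $\operatorname{dist}(X,\mathfrak g)\le\kappa\operatorname{dist}(Y,\mathfrak g_0)$. Lemma 2 now gives (5) and shows that $\mathcal L$ vanishes on $\mathfrak g$.

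*Two bilinear forms.* If $A$ has eigenvalues $t_i$, then $\rho(A)$ has eigenvalues $\sum_i\alpha_it_i$, over multi-indices with $|\alpha|=\omega$. Summing their squares and polarizing gives
$$\tau(X_A,X_{A'})=c_1\operatorname{tr}(AA')+c_2\operatorname{tr}A\operatorname{tr}A', \tag{9}$$
where $c_1=\frac12\sum_\alpha(\alpha_1-\alpha_2)^2\ge1$ and $c_2=\sum_\alpha\alpha_1\alpha_2\ge0$.

For $Q\in\mathcal G$, the orthogonal map $Q_\omega$ commutes with $\Gamma_\omega$. By (2), the product $\langle X_A,X_{A'}\rangle_F$ is therefore unchanged when $A$ and $A'$ are both conjugated by $Q$.

*Step 2.* We claim that $c^\top\phi=\langle e,u\rangle^\omega$ for a unit vector $e$. In the inhomogeneous case, take $e=e_1$. Some $c'$ satisfies $c'^\top\phi=1$, and then $\mathbb E\phi=\mathbb E[\phi\phi^\top]c'=c'$.

In the homogeneous case, the scalar, traceless symmetric and skew matrices are inequivalent irreducible representations of $O(n)$. They are mutually orthogonal for both bilinear forms. On each of them, $\|X_A\|_F$ is proportional to $\|A\|_F$. By (9), $\tau$ is positive on symmetric matrices and negative on skew ones. So $\mathfrak p=\{X_A:A=A^\top\}$.

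The random element of $\mathfrak p$ is thus $X_A$, where $A$ is a scaled Gaussian orthogonal ensemble (GOE) matrix plus a multiple of $I$. Almost surely, the top eigenvalue of $A$ is simple. Let $e$ be its unit eigenvector. The top eigenvalue of $X_A$ is then simple with the same gap, and its left eigenvector is $L^{-\top}e^{\otimes\omega}$, which has norm $\nu$. The sign rule selects this vector when $\omega$ is even. When $\omega$ is odd, a sign is absorbed into $e$.

*Step 3.* We have $c^\top X_A\phi=\omega\langle e,u\rangle^{\omega-1}\langle e,Au\rangle$. So $X_A\in\mathfrak a$ exactly when $e^\top A=0$, that is, when
$$A=we^\top+A_\perp,\qquad w\perp e,\qquad A_\perp e=A_\perp^\top e=0 .$$
On $\mathfrak a$, the form (9) depends only on the blocks $A_\perp$, and
$$\tau(X_A,X_{A_\perp^\top})\ge\|A_\perp\|_F^2. \tag{10}$$
Hence $\mathfrak t=\{X_{we^\top}:w\perp e\}$. Invariance under $\mathcal G$ gives $\|X_{we^\top}\|_F=s\|w\|$. Therefore $T_i=X_{w_ie^\top}$ for orthonormal vectors $w_i\perp e$, and $Q=[e,w_2,\dots,w_n]$ lies in $\mathcal G$.

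*Step 4.* Conjugation by $2ee^\top-I\in\mathcal G$ negates $we^\top$ and fixes $A_\perp$. So the two parts are orthogonal, and $\mathfrak l=\{X_{A_\perp}\}$. Every $\rho(A_\perp)$ annihilates $e^{\otimes\omega}$. The symmetric operator $\rho(I-ee^\top)$ has eigenvalues $0,1,\dots,\omega$, and its kernel is spanned by $e^{\otimes\omega}$. Hence $p=Le^{\otimes\omega}$.

*Step 5.* For $w\perp e$ we have $(we^\top)^2=0$, so
$$\exp\big(\rho(we^\top)\big)e^{\otimes\omega}=(e+w)^{\otimes\omega}.$$
The series stops at order $\omega$. Thus the right side of (4) equals $L(Qy)^{\otimes\omega}$ when $y_1=1$, and for all $y$ by homogeneity. So $\widetilde L=LQ_\omega$ and $\widehat W=WQ_\omega$.

The procedure uses only moments of $\bar x$ of order at most four. Since $\Sigma$ is known, the corresponding moments of $x$ determine them. ∎

## B Proof of Theorem 2

**Lemma 3 (Conditioning of the seed).** We have $\mathbb E\|u\|^{2m}\le(n+2m)^m$ and
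$$(4(r+1))^{-m}I\preceq\Gamma_m\preceq(n+2m)^mI .$$
In particular, $\|L\|$, $\|L^{-1}\|$ and $\kappa$ are at most $B^C$.

*Proof.* In the homogeneous case, $\mathbb E\|u\|^{2m}=\prod_{i<m}(n+2i)$. In the inhomogeneous case, Jensen's inequality gives the same product as an upper bound. This moment is $\operatorname{tr}\Gamma_m$.

For the lower bound, let $f(z)=\langle T,u^{\otimes m}\rangle$ with $T\in H_m$. The norm $\|T\|$ is at most the $\ell_1$ norm of the monomial coefficients of $f$. There are at most $(r+1)^m$ orthonormal Hermite polynomials of degree at most $m$. By the three-term recurrence, each has coefficient $\ell_1$ norm at most $2^m$. Cauchy–Schwarz gives $\|T\|^2\le4^m(r+1)^m\,\mathbb Ef^2$. ∎

**Lemma 4 (Stability of the reconstruction).** Suppose $\mathbb E\phi$ and $M$ are given with error $\eta\le(\delta/B)^C$. With probability at least $1-\delta$ over Step 2, the reconstruction produces $\widetilde L$ with $\|\widetilde L-LQ_\omega\|\le(B/\delta)^C\eta$ for some $Q\in\mathcal G$.

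*Proof.* Write poly for any quantity bounded by $(B/\delta)^C$. We use three standard perturbation facts (Stewart and Sun, 1990).

- **(F1)** Suppose a group of singular values, or of eigenvalues of a symmetric matrix, is separated from the rest by $g$. A perturbation of norm $\eta\le g/4$, symmetric in the second case, moves the associated projector by $O(\eta/g)$.
- **(F2)** Suppose two orthogonal projectors are within $\eta<1/2$. Then every orthonormal basis of one range is within $O(\eta)$ of an orthonormal basis of the other.
- **(F3)** Let $X=LYL^{-1}$, where $Y$ is symmetric and its top eigenvalue is simple with gap $g$. After a real perturbation of norm $\eta\le g/(8\kappa)$, the eigenvalue of largest real part is real and simple. Its unit left eigenvector moves by $O(\kappa^2\eta/g)$, up to sign.

Fact (F3) follows from the Bauer–Fike theorem and the resolvent bound $2\kappa/g$ on the circle of radius $g/2$ around the top eigenvalue.

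We compare the perturbed run with an exact run. The exact run uses the same Gaussian matrix, and its bases are matched to the computed ones by (F2). Theorem 1 holds for every choice of bases. So it suffices to bound the loss at each of the boundedly many stages.

By (9) and Lemma 3, $\|X_A\|_F$ and $\|A\|_F$ agree within a factor poly. Each subspace below is a spectral subspace of a matrix that depends poly-Lipschitz on the earlier outputs. The last column shows that its gap is at least 1/poly.

| Subspace | Dimension | Bound giving the gap |
|---|---|---|
| range of $M$ | $N_{2\omega}$ | nonzero eigenvalues are at least $\sigma_{\min}(L)^4\lambda_{\min}(\Gamma_{2\omega})$ |
| $\mathfrak g$ | $n^2$ | (5) |
| $\mathfrak p$ | $n(n+1)/2$ | $\pm\tau(X_A,X_A)\ge\lVert A\rVert_F^2$ when $A^\top=\pm A$ |
| $\mathfrak a$ | $n(n-1)$ | $\lVert X_A^\top c\rVert=\lVert L^{-\top}\rho(A^\top)e^{\otimes\omega}\rVert\ge\lVert A^\top e\rVert/\lVert L\rVert$ |
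| $\mathfrak t$ | $n-1$ | (10) |
| $\mathbb Rp$ | $1$ | $\lVert X_{I-ee^\top}a\rVert\ge\operatorname{dist}(a,\mathbb Rp)/\kappa$ for all $a\in\mathbb R^N$ |

For the random eigenvector, let $t_1\ge t_2\ge\cdots$ be the eigenvalues of a standard GOE matrix. Given the others, $t_1$ has density proportional to $e^{-t^2/2}\prod_{i\ge2}(t-t_i)$ on $[t_2,\infty)$. The product is increasing there. The Gaussian factor varies by a bounded ratio on the initial interval of length $1/(1+|t_2|)$. Therefore
$$\Pr(t_1-t_2\le g)\le Cg\,\mathbb E(1+|t_2|)\le Cng .$$
The GOE matrix in Step 2 has scale at least 1/poly. With probability at least $1-\delta$, its gap is therefore at least 1/poly and the ambient Gaussian matrix has norm at most poly. Fact (F3) then applies.

The normalizations are stable because $c^\top\mathbb E\phi\ge1$ for even $\omega$, and $c^\top p/\|p\|\ge1/\|L\|$.

Finally, each coefficient in (4) is a sum of at most $n^\omega$ products of at most $\omega$ matrices $T_i$, applied to $p$. After conjugation by $L$, each exact factor has norm at most $\omega$, and each perturbed factor has norm at most $\omega+1$. Telescoping a product loses a factor $\omega(\omega+1)^\omega\kappa^{O(1)}$, which is poly. ∎

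**Proof of Theorem 2.**

(a) By Lemma 3 and Chebyshev's inequality, $B^C/(\delta\eta^2)$ samples suffice for the empirical means of $u^{\otimes\omega}$, $u^{\otimes2\omega}$ and $u^{\otimes4\omega}$ to be $\eta$-accurate with probability at least $1-\delta/2$.

The empirical second moment of $x$ is $\widehat S=W\widehat\Gamma_\omega W^\top$, which has rank $N$. Compute $\widehat P$ with $\widehat P\widehat S\widehat P^\top=I_N$, and set $\widehat R=\widehat S\widehat P^\top$. As in (2), the matrix $L'=\widehat PW$ satisfies
$$L'=U\widehat\Gamma_\omega^{-1/2},\qquad \widehat RL'=W$$
for some orthogonal $U$.

Put $L=U\Gamma_\omega^{-1/2}$. Then $\|L'-L\|\le B^C\eta$. The empirical first and fourth moments of $\widehat Px$ are within $B^C\eta$ of the exact moments of $Lu^{\otimes\omega}$. Lemma 4, with $\delta/2$ in place of $\delta$, gives
$$\widehat W=\widehat R\widetilde L=WL'^{-1}\widetilde L=W(Q_\omega+E),\qquad\|E\|\le(B/\delta)^C\eta .$$
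Choose $\eta=\varepsilon(\delta/B)^C$. Whitening by a thin singular value decomposition of the data matrix takes time linear in $d$.

(b) Draw an independent $\xi'\sim\mathcal N(0,\Sigma)$ for each sample. Every tensor power of $\xi+i\xi'$ of positive order has mean zero. So $\operatorname{Re}(x+i\xi')^{\otimes j}$ is unbiased for $\mathbb E\bar x^{\otimes j}$. With $(Bd\Lambda)^C/(\delta\eta^2)$ samples, the averages are $\eta$-accurate for all $j\le4$, with probability at least $1-\delta/2$.

Let $\widehat S$ be the estimated second moment. Let $\widehat P$ whiten its top $N$ eigenvectors, and define $\widehat R$ and $L'$ as before. The nonzero eigenvalues of $W\Gamma_\omega W^\top$ are at least $(B\Lambda)^{-C}$. Hence $\|\widehat P\|\le(B\Lambda)^C$ and $\|L'\Gamma_\omega L'^\top-I\|\le(B\Lambda)^C\eta$.

The matrix $L=(L'\Gamma_\omega L'^\top)^{-1/2}L'$ satisfies $L\Gamma_\omega L^\top=I$. The errors $\|L-L'\|$ and $\|\widehat RL-W\|$, and the errors in the whitened moments, are all at most $(B\Lambda)^C\eta$. Apply Lemma 4 with $\eta=\varepsilon(\delta/(B\Lambda))^C$. ∎

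**Proof of Corollary 1.** Fix a unit tensor $T\in H_\omega$ and a row $W_a$. In both models, $f=\langle T,W_a\rangle$ is a polynomial of degree at most $\omega$ in standard Gaussians. Its top Hermite component shows that $\mathbb Ef^2\ge\sigma^{2\omega}$. For every such polynomial, Carbery and Wright (2001) give
$$\Pr\big(|f|\le t\,(\mathbb Ef^2)^{1/2}\big)\le C\omega t^{1/\omega}.$$
Apply this to each of the first $N$ rows, conditionally on the other $N-1$ and with $T$ orthogonal to them. With probability at least $1-\delta$, each row is at distance at least $(\sigma\delta/(C\omega N))^\omega$ from the span of the others. The least singular value is at least $N^{-1/2}$ times the smallest of these distances. Letting $\delta\to0$ gives full rank almost surely. ∎

**Proof of Corollary 2.** In the inhomogeneous case, the computations of $\mathfrak g$, $c$, $\mathfrak a$ and $\mathfrak t$ do not use rotation invariance. Their gap bounds and the sampling argument use only the conclusions of Lemma 3. These now hold with poly meaning $(B\Lambda/\delta)^C$.

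An orthonormal basis of $\mathfrak t$ has the form $T_i=X_{w_ie_1^\top}$, where the singular values of $[w_2,\dots,w_n]$ lie between 1/poly and poly. Moreover $T_i\phi=\partial_{w_i}\phi$. For $f=a^\top\phi$, it follows that
$$\sum_{i,j}\|T_j^\top T_i^\top a\|^2+(c^\top a)^2=\sum_{i,j}\mathbb E(\partial_{w_i}\partial_{w_j}f)^2+(\mathbb Ef)^2 .$$
The null space of this form is the $r$-dimensional space of centered affine functions. Since $\Gamma_\omega\succeq\Lambda^{-1}I$, the double sum is at least 1/poly times the squared norm of the non-affine coefficients of $f$. The unit vector $c$ represents the constant function, so the whole form has gap at least 1/poly. An orthonormal basis of its null space, applied to $\phi$, gives $z'$. Facts (F1) and (F2) give the empirical version. ∎

## C Proof of Theorem 3

The *content* of a box in a Young diagram is its column index minus its row index. Let $\operatorname{ct}(\mu)$ be the sum of the contents of a diagram $\mu$. We use two standard facts about the irreducible representation of $S_K$ indexed by $\mu$ (Okounkov and Vershik, 1996). The sum of all transpositions acts on it as the scalar $\operatorname{ct}(\mu)$. Its restriction to $S_{K-1}$ is the sum of the representations obtained by removing one box.

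**Lemma 5 (Clustered zeros).** Let $K=k\omega$ and $k>2h$. Let $\mathcal X\subset\mathbb R^K$ consist of the points whose coordinates can be split into $k$ groups of size $\omega$, with equal values within each group. No nonzero polynomial of degree at most $h$ in each variable vanishes on $\mathcal X$.

*Proof.* Suppose otherwise, and take the least $h$ for which the space $\mathcal I$ of such polynomials is nonzero. Then $h\ge1$ and $K>2\omega h$. The space $\mathcal I$ is graded by total degree and invariant under $S_K$. Let $D$ be its least degree.

*An upper bound on $D$.* The map $F\mapsto(t_1\cdots t_K)^hF(1/t_1,\dots,1/t_K)$ preserves $\mathcal I$ and sends degree $D$ to degree $Kh-D$. Hence
$$D\le Kh/2. \tag{11}$$

*Dunkl operators.* Let $s_{ij}$ exchange $t_i$ and $t_j$, and define
$$\Delta_{ij}=\frac{1-s_{ij}}{t_i-t_j},\qquad \mathcal D_i=\partial_i-\frac1\omega\sum_{j\ne i}\Delta_{ij}.$$
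For $F\in\mathcal I$, the polynomial $\Delta_{ij}F$ has degree below $h$ in $t_i$ and in $t_j$, and at most $h$ in the other variables.

We claim that $\mathcal D_iF\in\mathcal I$. Take a point of $\mathcal X$ whose $k$ group values are distinct; such points are dense in $\mathcal X$. Let $J$ be the group containing $i$. At this point, $\Delta_{ij}F=0$ for $j\notin J$, and $\Delta_{ij}F=\partial_iF-\partial_jF$ for $j\in J\setminus\{i\}$. So
$$\mathcal D_iF=\frac1\omega\sum_{j\in J}\partial_jF=0,$$
because this is a derivative along $\mathcal X$. This proves the claim.

The operators $\mathcal D_i$ lower the total degree, so they annihilate the degree-$D$ part of $\mathcal I$. Choose a nonzero $F$ in an irreducible subrepresentation of that part, with diagram $\mu$. The identity
$$\sum_it_i\mathcal D_i=\sum_it_i\partial_i-\frac1\omega\sum_{i<j}(1-s_{ij})$$
then gives
$$\omega D=\binom K2-\operatorname{ct}(\mu). \tag{12}$$

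*A lower bound on $D$.* By the minimality of $h$, some variable has degree exactly $h$ in $F$. After a permutation, it is $t_K$. Let $G\ne0$ be the coefficient of $t_K^h$, which is homogeneous of degree $D-h$.

For $i<K$, the polynomial $\Delta_{iK}F$ has degree below $h$ in $t_K$. Taking the coefficient of $t_K^h$ in $\mathcal D_iF=0$ thus shows that the Dunkl operators in $K-1$ variables annihilate $G$. Taking this coefficient also commutes with $S_{K-1}$. The same identity therefore gives
$$\omega(D-h)=\binom{K-1}2-\operatorname{ct}(\mu^-)$$
for some diagram $\mu^-$ obtained from $\mu$ by removing a box.

Subtracting this from (12), the removed box has content $K-1-\omega h>K/2-1$. A box outside the first row has content at most $K/2-2$. So the removed box ends the first row, and that row has length $K-\omega h$. The other $\omega h$ boxes have total content at most $\binom{\omega h}2$. By (12),
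$$\omega D\ge\binom K2-\binom{K-\omega h}2-\binom{\omega h}2=\omega h(K-\omega h)>\frac{\omega Kh}2 .$$
This contradicts (11). ∎

**Lemma 6 (Spanning by products).** Let $k=2b-1$. There are $d_b$ forms of degree $\omega$ in $n$ variables whose $k$-fold products span all forms of degree $k\omega$. The same holds for all $d_b$-tuples of such forms outside a proper algebraic subset.

*Proof.* Put $m=\lceil n/b\rceil$. We may work with $mb$ variables, since setting the surplus variables to zero preserves spanning. Name the variables $u_{a,i}$, with $1\le a\le m$ and $0\le i<b$, and put $u_a(t)=\sum_iu_{a,i}t^i$. Take all coefficients in $t$ of the products
$$u_{a_1}(t)\cdots u_{a_\omega}(t),\qquad a_1\le\dots\le a_\omega .$$
This gives $d_b$ forms.

Suppose a linear functional $\psi$ on forms of degree $K=k\omega$ annihilates their $k$-fold products. For any indices $a_1,\dots,a_K$, consider
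$$F(t_1,\dots,t_K)=\psi\big(u_{a_1}(t_1)\cdots u_{a_K}(t_K)\big).$$
It has degree at most $b-1$ in each variable. It vanishes on $\mathcal X$, since each group of equal arguments contributes a linear combination of the chosen forms. Lemma 5 gives $F=0$. As the indices vary, the coefficients of $F$ run through the values of $\psi$ on all monomials. Hence $\psi=0$.

Some maximal minor of the coefficient matrix of the products is thus a nonzero polynomial in the coefficients of the forms. Spanning holds wherever this minor is nonzero. ∎

**Proof of Theorem 3.** Put $k=2b-1$, $K=k\omega$ and $B'=(n+K)^K$. Map each sample to
$$y=(x_1,\dots,x_{d_b})^{\otimes k}=W'u^{\otimes K},$$
which has dimension at most $B'^C$. For generic $W$, Lemma 6 shows that $W'$ has rank $N_K$. Apply Theorem 2(a) in degree $K$ with accuracy $\varepsilon'\le1/4$. It returns $\widehat W'=W'(Q_K+E)$.

For any sample, $(\widehat W')^{+}y=(Q_K+E)^{-1}u^{\otimes K}$. This equals $(Q^\top u)^{\otimes K}$ up to relative error $2\varepsilon'$.

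Since $k$ is odd, $K-\omega$ is even. For a nonzero $V\in H_K$, define $\Psi(V)\in H_\omega$ by contracting $(K-\omega)/2$ pairs of indices and dividing by $\|V\|^{(k-1)/k}$. Then $\Psi(w^{\otimes K})=w^{\otimes\omega}$ for all $w\ne0$, and the contraction has norm at most $n^{K/4}$. Hence $\widehat v=\Psi((\widehat W')^+y)$ equals $v=(Q^\top u)^{\otimes\omega}$ up to relative error $CB'\varepsilon'$.

Take $B^C/\delta$ fresh samples. By Lemma 3 and Chebyshev's inequality, the empirical second moment of $v$ has its eigenvalues in $[B^{-C},B^C]$ with probability at least $1-\delta/2$. Regress $x=WQ_\omega v$ on $\widehat v$. The least-squares solution is
$$\widehat W=WQ_\omega\Big(\sum_iv_i\widehat v_i^\top\Big)\Big(\sum_i\widehat v_i\widehat v_i^\top\Big)^{-1}=WQ_\omega(I+E'),\qquad\|E'\|\le B'^C\varepsilon' .$$
Taking $\varepsilon'=\varepsilon B'^{-C}$ gives (6) in the stated time. ∎

**Proof of Corollary 3.** Since $\lceil n/b\rceil\le2n/b$, we have $d_b\le\omega2^\omega n^\omega/b^{\omega-1}$. Apply Theorem 3 with
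$$b=\big\lceil(\omega2^\omega n^\omega/d)^{1/(\omega-1)}\big\rceil .$$
This is bounded by a constant when $d\ge\theta r^\omega$, and it is $O(r^{1-\theta/(\omega-1)})$ when $d\ge r^{1+\theta}$. In both cases $b\le n$ for large $r$. ∎
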